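# A power-law lower bound on the number of stable reset-induced periodic orbits of lightly damped multi-mode systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resetting the spring anchor of an underdamped oscillator produces a single periodic orbit, which attracts every nonzero state. We ask how many stable periodic orbits the same feedback produces when further masses are attached. We consider a linear mechanical system with $n\ge2$ degrees of freedom, a positive definite damping matrix $\epsilon C$, and one collocated reset law coupled to all modes. The natural frequencies satisfy a Diophantine condition, which holds for almost every frequency vector. We prove that, for every sufficiently small $\epsilon$, there are at least $c\,\epsilon^{-1/6}$ locally asymptotically stable hybrid periodic orbits, where $c>0$ depends on the system. The result applies to a chain of two identical masses and springs.

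## I. Introduction

A self-excited oscillator is useful because it settles into a motion that does not depend on how it was started. Reset feedback is a simple way to obtain this behavior in an elastic mechanism. The anchor of a spring is displaced when the spring force reaches a threshold, and the energy so supplied compensates for damping. Such laws were proposed for compliant robots in [12].

Bisoffi, Forni, Da Lio and Zaccarian [3] proved that, for a single underdamped mass, the energy balance selects one periodic orbit, which attracts every nonzero state. They treated nonlinear systems with one degree of freedom in [4], and named linear systems with several degrees of freedom as a next step in [3].

This paper asks how many stable motions one reset law can sustain in a given structure. With several masses, each reset still supplies a fixed amount of energy. One might therefore expect one orbit, or at most one for each mode. We show that the number has no bound in terms of the number of modes. Suppose that there are at least two modes, all coupled to the actuator, and that their frequencies satisfy a Diophantine condition of full measure. If the damping is scaled by a sufficiently small factor $\epsilon$, then at least $c\,\epsilon^{-1/6}$ asymptotically stable periodic orbits coexist.

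The reset law is a relay with hysteresis. For relay feedback, a test for the local stability of a given orbit is in [1], and sufficient conditions for global stability are in [10]. Asymmetric orbits and more complicated oscillations are studied in [5]. With a delay in the loop, the number of stable oscillations can grow without bound with the delay [11], but the state space is then infinite-dimensional. In finite dimension, Simpson [14] obtains infinitely many stable periodic orbits at a grazing-sliding bifurcation of codimension four, in a system constructed for that purpose. Growth of the number of attractors as dissipation decreases was observed for a kicked rotor in [6]. We know of no earlier proof of power-law growth for relay feedback around a fixed linear structure.

The exponent has an informal explanation. Resets shift the ratio of two frequencies by an amount of order $\epsilon^{1/2}$. When the output nearly grazes a threshold, the return map has a square-root singularity, of the kind familiar from impact oscillators [13]. As a result, a resonance of order $N$ transfers energy between the two modes at the relative rate $\epsilon^{1/2}N^{-3/2}$. This exceeds the damping rate up to $N\approx\epsilon^{-1/3}$. An interval of length $\epsilon^{1/2}$ contains about $\epsilon^{-1/6}$ fractions with such denominators.

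Comparing a resonant force with dissipation is classical in spin-orbit dynamics [9], [2]. Here the comparison must be uniform as the order of the resonance diverges. Moreover, the number of resets in a period is an integer, so that the energy balance of [3] becomes an arithmetic condition.

Section II describes the model. Section III constructs the orbits, and Section IV proves their stability and the main result, Theorem 2. Section V gives an example and Section VI discusses what remains open. The lemmas are proved in the Appendix.

## II. System description

Consider
$$M\ddot q+\epsilon C\dot q+K(q-b\theta)=0,\qquad y=b^\top Kq,\tag{1}$$
where $q\in\mathbb R^n$, $b\ne0$, and $M,C,K$ are symmetric positive definite. Dividing the equation by a constant, we take $b^\top Kb=1$. The input is $\theta=-\sigma\hat\theta/2$, with $\hat\theta>0$ and $\sigma\in\{-1,1\}$.

Fix $\kappa>0$. In the formalism of [8], the flow set, jump set and jump map are
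$$\mathcal C=\{\sigma y\ge-\kappa\hat\theta/2\},\qquad \mathcal D=\{\sigma y\le-\kappa\hat\theta/2\},\qquad (q,\dot q,\sigma)^+=(q,\dot q,-\sigma).\tag{2}$$
For $\kappa=1$, resets occur when $y-\theta$ vanishes. If also $n=1$, this is the law of [3].

Let $Ke_i=\omega_i^2Me_i$ define the modes, and let $\|\cdot\|$ denote the distance to the nearest integer.

**Assumption 1.** We have $n\ge2$ and $b^\top Ke_i\neq0$ for all $i$. The modes are labelled so that $\omega_1<\omega_2$. For each $(k_3,\dots,k_n)\in\mathbb Z^{n-2}$ there is $c>0$ such that
$$\big\|(k\omega_2+k_3\omega_3+\dots+k_n\omega_n)/\omega_1\big\|\ge c\,(1+|k|)^{-5/4}\tag{3}$$
for all integers $k$ with $(k,k_3,\dots,k_n)\ne0$.

**Remark 1.** By the Borel–Cantelli lemma, (3) holds for almost every frequency vector. It implies that the frequencies are distinct. The damping need not be diagonal in the modal basis.

Normalize the modes by $b^\top Ke_i=1$, and put
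$$w_i=\frac1{e_i^\top Ke_i}>0,\qquad \gamma_i=\frac{e_i^\top Ce_i}{e_i^\top Me_i}>0 .$$
Then $b=\sum w_ie_i$ and $\sum w_i=1$. Write $q-b\theta=\sum x_ie_i$ and $z_i=x_i-\mathrm i\dot x_i/\omega_i$. We have $y=\theta+\sum\operatorname{Re}z_i$, and
$$\dot z_i=\mathrm i\omega_iz_i+O(\epsilon|z|)\ \text{ during flows},\qquad z_i^+=z_i+\hat\theta w_i\sigma^+\ \text{ at jumps}.\tag{4}$$
The mechanical energy is $E=\sum|z_i|^2/(2w_i)$. During flows, and at a reset on the threshold, it satisfies
$$\dot E=-\epsilon\,\dot q^\top C\dot q,\qquad E^+-E=\hat\theta\sigma^+(y-\theta)+\hat\theta^2/2=\kappa\hat\theta^2/2.\tag{5}$$

The system is homogeneous in $(q,\dot q,\hat\theta)$. After scaling the state and time, we may therefore assume
$$\hat\theta=\delta:=\sqrt\epsilon,\qquad \omega_1=1,\qquad \rho:=\omega_2>1 .$$
Set $\beta_i=(\omega_i-1)/2$. Since $\|2x\|\le2\|x\|$, the bound (3) also holds for $\|k\beta_2+\sum_{l\ge3}k_l\beta_l\|$. Assumption 1 is in force from now on.

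## III. Hybrid periodic orbits

As in [3], a hybrid periodic orbit is the image of a complete solution that is invariant under a nonzero shift of hybrid time. We look for orbits whose energy lies mostly in modes 1 and 2.

Start from a state with
$$\sigma=1,\qquad z_1=a_1>0,\qquad z_2=a_2e^{\mathrm i(\psi-\pi(\rho+1)/2)},\qquad r:=a_2/a_1\in(1/\rho,1),$$
and with $\zeta=(z_3,\dots,z_n)$ small. Write $a=(a_1,a_2)$, $X=(a,\psi)$ and $Z=(X,\zeta)$, with $\psi$ lifted to $\mathbb R$. For $n=2$, everything involving $\zeta$ is omitted.

Follow the solution for a *half-turn*, that is, until $z_1$ is real and negative. Then apply the symmetry $(q,\dot q,\sigma)\mapsto-(q,\dot q,\sigma)$. This defines a map $P$. At $\delta=0$ it reduces to
$$R(a,\psi,\zeta)=(a,\psi+2\pi\beta_2,\Lambda\zeta),\qquad \Lambda=\operatorname{diag}(e^{2\pi\mathrm i\beta_l})_{l\ge3}.$$

For $\delta=0$ and $\zeta=0$, the output during the half-turn is
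$$y_0=-a_1(\sin s-r\sin\chi),\qquad s=t-\pi/2\in[-\pi/2,\pi/2],\qquad \chi=\psi+\rho s.$$
Its zeros correspond bijectively to the real solutions of
$$h(\chi):=\chi-\rho\arcsin(r\sin\chi)=\psi .$$
Put $S=\sqrt{1-r^2\sin^2\chi}$. Then $h'=1-\rho r\cos\chi/S$, and $\dot y_0=-a_1Sh'$ at a zero. Modulo $2\pi$, $h'$ is negative exactly on $(-\chi_0,\chi_0)$ and has simple zeros at $\pm\chi_0$, where
$$\sin^2\chi_0=\frac{\rho^2r^2-1}{r^2(\rho^2-1)},\qquad 0<\chi_0<\pi/2 .$$
The number $\alpha(r):=-h(\chi_0)>0$ satisfies
$$\alpha'(r)=\frac{\rho\sin\chi_0}{S(\chi_0)}=\frac{\sqrt{\rho^2r^2-1}}{r\sqrt{1-r^2}}>0.\tag{6}$$

Define the distance from grazing by $\ell(X)=\operatorname{dist}(\psi,\{\pm\alpha\}+2\pi\mathbb Z)$. When $\ell>0$, all zeros of $y_0$ are simple. Counting the decreasing branches of $h$ gives their number:
$$J(X)=1+2\,\#\{k\in\mathbb Z:|\psi+2\pi k|<\alpha\}.\tag{7}$$
The first-order effect of the corresponding resets will be described by
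$$f(X)=\sum_{h(\chi)=\psi}\operatorname{sign}h'(\chi)\sin\chi,\qquad g(X)=-\sum_{h(\chi)=\psi}\operatorname{sign}h'(\chi)\Big(\frac{w_2\cos\chi}{a_2}+\frac{\rho w_1S}{a_1}\Big).\tag{8}$$

On average over $\psi$ and to leading order, a half-turn dissipates the energy $\delta^2\Pi(a)$, where
$$\Pi(a)=\pi\Big(\frac{\gamma_1a_1^2}{2w_1}+\frac{\gamma_2a_2^2}{2w_2}\Big).$$
The mean of $J$ is $1+2\alpha/\pi$. Thus the analogue of the energy balance of [3] is the curve
$$\Pi(a)=\kappa\big(\tfrac12+\alpha(r)/\pi\big).\tag{9}$$
It has exactly one point $a(r)$ for each ratio $r$. In the next lemma, $\langle\cdot\rangle$ is the mean over $\chi$.

**Lemma 1.** The means of $f$ and $g$ over $\psi$ are, respectively, $0$ and
$$\bar g(a)=\rho\,d(r)/a_1,\qquad d(r)=w_2\langle\cos^2\chi/S\rangle-w_1\langle S\rangle .$$
There is $r_*\in(1/\rho,1)$ such that
$$\partial_{a_1}\bar g<0<\partial_{a_2}\bar g\qquad\text{for } r_*<r<1.\tag{10}$$
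The analytic functions $U(r):=\bar g(a(r))$ and $\alpha(r)$ satisfy no nontrivial polynomial relation on any interval.

Fix a nonempty open interval $\mathcal I\subset(r_*,1)$. By (6) and Lemma 1, we can choose $r^0\in\mathcal I$ with $\alpha(r^0)\notin\pi\mathbb Z$ and $U'(r^0)\ne0$. Let $\mathcal K$ be a small closed disc about $a(r^0)$ on which $r\in\mathcal I$ and $\alpha\notin\pi\mathbb Z$. Let $\mathcal K'$ be the concentric disc of half the radius.

**Lemma 2.** There is $c_0>0$ such that the following holds for $a\in\mathcal K$, $\ell>0$ and $|\zeta|+\delta\le c_0\ell$. The half-turn lasts $\pi+O(\delta)$ and contains exactly $J(X)$ resets, each with $|\dot y|\ge c\,\ell^{1/2}$. Moreover,
$$P=R+\delta V,\qquad E\circ P-E=\delta^2\big(\kappa J/2-\Pi_0+\delta V_E\big),\tag{11}$$
where:

1. $V$ and $V_E$ are bounded smooth functions of $(Z,\delta)$. Their first derivatives are $O(\ell^{-1/2})$ and their second derivatives are $O(\ell^{-3/2})$.
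2. The function $v(X):=V|_{\zeta=0,\,\delta=0}$ extends continuously to $\ell=0$. Its $(a_1,a_2,\psi)$ components are $(w_1rf,-w_2f,g)$.
3. $\Pi_0(Z)$ is smooth, also across $\ell=0$. The difference $\Pi_0(X,0)-\Pi(a)$ is a trigonometric polynomial in $\psi$ of degree at most two and mean zero.

We now select the resonances. We use two small constants, $\tau\in(0,1/4]$ and $\eta>0$, and put $Q=(\eta/\delta)^{2/3}$.

**Definition 1.** A reduced fraction $p/N$ with $Q/2\le N\le Q$ is *admissible* if there are $a^*\in\mathcal K'$ and an integer $m$ such that, with $r^*=a_2^*/a_1^*$,
$$\bar g(a^*)=2\pi(p/N-\beta_2)/\delta,\tag{12a}$$
$$\Pi(a^*)=\kappa\big(\tfrac12+m/N\big),\tag{12b}$$
$$\tau\le \frac{N\alpha(r^*)}{2\pi}-\frac{m-1}2\le2\tau,\tag{12c}$$
$$\Big\|N\beta_l-\frac{l-2}{2n}\Big\|\le\frac1{8n}\qquad(3\le l\le n).\tag{12d}$$

Condition (12a) locks the two frequencies, and (12b) balances the dissipation against $N+2m$ resets. Condition (12c) ensures that this many resets occur, some of them close to grazing. Condition (12d) keeps the numbers $1$ and $e^{\pm2\pi\mathrm iN\beta_l}$, $l\ge3$, uniformly apart.

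**Lemma 3.** For fixed $\tau$ and $\eta$, there is $c>0$ such that there are at least $c\,\delta^{-1/3}$ admissible fractions for every sufficiently small $\delta$.

The parameters are chosen in the order $\tau,\eta,\delta$. Except in the count of Lemma 3 and in Theorem 2, the constants in $O(\cdot)$, $\asymp$ and $c$ are independent of $\eta$, $\delta$ and the fraction. We take $\delta$ small enough that
$$\delta N^{3/2}\le\eta,\qquad N^{-1/4}\le\eta.\tag{13}$$

For an admissible fraction, define the reference points
$$X_j=(a^*,\psi^*+2\pi jp/N),\qquad \psi^*=\pi(m-1)/N.$$
Let $F$ be $P^N$ followed by the subtraction of $2\pi p$ from $\psi$. Put $u=\nabla\bar g(a^*)\cdot a$ and $\xi=(\psi,u,E)$. By (10), $(\xi,\zeta)$ are uniformly nondegenerate coordinates near $(X_0,0)$. Let $\xi^*$ be the value of $\xi$ at that point, and write
$$F(\xi,\zeta)=\big(\xi+\Xi\,G(\xi,\zeta),\ \Lambda^N\zeta+H(\xi,\zeta)\big),\qquad \Xi=\operatorname{diag}(\delta N,\ \delta N^{1/2},\ \delta^2N).\tag{14}$$

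**Lemma 4.** One can fix $\tau$ so that the following holds for small $\eta$ and then small $\delta$. On the set $|\xi-\xi^*|,|\zeta|\le\sqrt\eta/N$, the iterates $P^j$, $0\le j\le N$, lie in the domain of Lemma 2 and within $O(\sqrt\eta/N)$ of $(X_j,0)$. On this set:

1. $H=O(\delta)$ and $DH=O(\delta N)$. Also, $G(\xi^*,\zeta)=O(\eta/N)$ when $\zeta=O(\delta)$.
2. $D_\zeta G=O(N^{1/2})$, and its first row is $O(1)$.
3. $D_\xi G=A_0+O(\sqrt\eta)$, and its $(1,1)$ entry is $O(N^{-1/2})$. Here
$$A_0=\begin{pmatrix}0&1&0\\-B&*&*\\0&*&-\pi\gamma_*\end{pmatrix}$$
is a constant matrix with bounded entries, $B\ge c>0$, and $\gamma_*$ is a convex combination of $\gamma_1$ and $\gamma_2$.

**Theorem 1.** Under Assumption 1, with $\tau$ as in Lemma 4, small $\eta$ and then small $\delta$, each admissible fraction $p/N$ gives a hybrid periodic orbit of (1)–(2) with period $\asymp N$. Along it,
$$(|z_1|,|z_2|,\zeta)=(a_1^*,a_2^*,0)+O(1/N).$$
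Different fractions give different orbits.

*Proof.* By (12d), $(I-\Lambda^N)^{-1}$ is bounded. By Lemma 4 and the contraction principle, the equation $\zeta=(I-\Lambda^N)^{-1}H(\xi,\zeta)$ has a solution $\zeta(\xi)=O(\delta)$ with derivative $O(\delta N)$.

By (13), the derivative of $G(\xi,\zeta(\xi))$ is $A_0+O(\sqrt\eta)$. Since $\det A_0=-\pi\gamma_*B$, the inverse $A_0^{-1}$ is bounded. Hence the map
$$\xi\mapsto\xi-A_0^{-1}G(\xi,\zeta(\xi))$$
has Lipschitz constant $O(\sqrt\eta)$ and moves $\xi^*$ by $O(\eta/N)$. It is a contraction of the ball $|\xi-\xi^*|\le\sqrt\eta/N$, and its fixed point, which is interior, gives a fixed point of $F$.

Since $p/N$ is reduced, the corresponding solution first closes after $N$ or $2N$ half-turns. Its amplitudes are given by Lemma 4 and (4). In $N$ half-turns, the arguments of $z_1$ and $z_2$ advance by $\pi N$ and $\pi N+2\pi p$. The orbit therefore determines $p/N$. ∎

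## IV. Asymptotic stability

The main result is the following.

**Theorem 2.** Fix $M,C,K,b$ satisfying Assumption 1, and fix $\kappa>0$. There are $c,\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0)$ and every $\hat\theta>0$, system (1)–(2) has at least
$$c\,\epsilon^{-1/6}$$
distinct locally asymptotically stable hybrid periodic orbits, with periods $\asymp\epsilon^{-1/3}$.

Given any nonempty open interval $\mathcal I\subset(r_*,1)$, these orbits can be required to satisfy $|z_2|/|z_1|\in\mathcal I$ at all times. The constants then depend on $\mathcal I$.

The proof rests on the following description of the Floquet multipliers.

**Lemma 5.** At the fixed point of Theorem 1, the spectrum of $DF$ consists of a real number $\lambda_1$ and nonreal pairs $\lambda_l,\bar\lambda_l$ for $2\le l\le n$. They satisfy
$$\begin{aligned}\lambda_1&=1-\pi\delta^2N\big(\gamma_*+O(\sqrt\eta)\big),\\ |\lambda_2|^2&=1-\pi\delta^2N\big(\gamma_1+\gamma_2-\gamma_*+O(\sqrt\eta)\big),\\ |\lambda_l|^2&=1-\pi\delta^2N\big(\gamma_l+O(\sqrt\eta)\big)\qquad(l\ge3).\end{aligned}$$

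*Proof of Theorem 2.* Both $\gamma_*$ and $\gamma_1+\gamma_2-\gamma_*$ are at least $\min(\gamma_1,\gamma_2)$. Fix $\eta$ small. For small $\delta$, Lemma 5 places all multipliers inside the unit circle, so each fixed point of Theorem 1 is asymptotically stable.

By Lemma 2, the orbit meets the active threshold only at its resets, and does so transversally. Nearby solutions therefore reach the section and stay close to the orbit between returns. Thus the orbit is asymptotically stable.

Lemma 3 supplies at least $c\,\delta^{-1/3}=c\,\epsilon^{-1/6}$ such orbits. Their periods are $\asymp Q\asymp\epsilon^{-1/3}$. Their amplitudes $(|z_1|,|z_2|)$ remain in $\mathcal K$, where $r\in\mathcal I$. ∎

**Remark 2.** In the plane, energy balance determines the amplitude of the attractor [3]. Here it determines the curve (9). By (12b) and (12c), $a^*$ is within $O(1/N)$ of that curve. Since $\mathcal I$ is arbitrary, the scaled amplitudes of stable orbits accumulate, as $\epsilon\to0$, at every point of the arc $r_*<r<1$.

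## V. An example

Take the oscillator of [3] with unit mass and stiffness. Attach a second unit mass to it by a unit spring:
$$\ddot q_1+\epsilon\dot q_1+(q_1-\theta)+(q_1-q_2)=0,\qquad \ddot q_2+\epsilon\dot q_2+(q_2-q_1)=0 .$$
Keep the reset law unchanged, so that $\theta\in\{\pm\hat\theta/2\}$ changes sign when $q_1=\theta$. This is (1)–(2) with $b=(1,1)^\top$, $y=q_1$ and $\kappa=1$.

Both modes move the first mass, and the squared frequencies are $(3\pm\sqrt5)/2$. The frequency ratio $\rho=(3+\sqrt5)/2$ is a quadratic irrational, so $\|k\rho\|\ge c/|k|$ for $k\neq0$. Hence Assumption 1 holds.

Without the second mass there is exactly one nontrivial periodic orbit for every $0<\epsilon<2$ [3]. With it, there are at least $c\,\epsilon^{-1/6}$ asymptotically stable ones for every sufficiently small $\epsilon$.

## VI. Conclusions and future research

Under Assumption 1, the number of stable motions sustained by a collocated reset law diverges as the damping tends to zero. This holds for every positive hysteresis width and every positive definite $C$. A large fixed separation between the frequencies does not prevent it, although it affects $\epsilon_0$.

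The result is an asymptotic lower bound. We have not estimated $c$, $\epsilon_0$ or the basins of attraction, and we do not claim that a typical initial condition reaches one of these orbits. Whether the exponent $1/6$ is optimal is open. The construction uses only two modes, so resonances among three or more modes are a natural place to look for a larger exponent.

## Appendix

### A. Proof of Lemma 1

Change variables on each monotone branch of $h$. For any continuous $2\pi$-periodic $\varphi$, the mean over $\psi$ of $\sum_{h(\chi)=\psi}\operatorname{sign}h'(\chi)\,\varphi(\chi)$ is then $\langle\varphi h'\rangle$. Applying this to (8) gives the two means.

Next,
$$d'(r)=r\Big\langle\frac{\sin^2\chi}{S}\Big(w_1+w_2\frac{\cos^2\chi}{S^2}\Big)\Big\rangle>0 .$$
Since $\cos^2\chi\le S^2$, we have
$$d'(r)\asymp\langle\sin^2\chi/S\rangle\asymp\log\frac1{1-r}\qquad(r\to1),\tag{15}$$
while $d$ is bounded. Now (10) follows from $\nabla\bar g=\rho a_1^{-2}(-d-rd',\,d')$.

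A polynomial relation between $U$ and $\alpha$ on an interval would hold on all of $(1/\rho,1)$, by analyticity. Put $t=\sqrt{1-r}$. By (6), $\alpha$ is nonconstant and analytic in $t$ at $t=0$. By (9), $a_1(r)$ is also analytic there.

Thus $U$ would be a root of a nonzero polynomial with coefficients analytic at $t=0$. By Puiseux's theorem, $U$, and hence $d=a_1U/\rho$, would have a convergent expansion in fractional powers of $t$. Then $d'$ would be asymptotic to a nonzero multiple of a power of $1-r$, contrary to (15). ∎

### B. Proof of Lemma 2

We have $\ell\le\pi$, so a small $c_0$ makes $(\zeta,\delta)$ small. By compactness and periodicity in $\psi$, it suffices to work near one point $(Z,\delta)=(X^0,0,0)$.

At a multiple zero of $y_0$ we have $\chi\equiv\pm\chi_0$, and so
$$\ddot y_0=-(\rho^2-1)a_2\sin\chi\ne0,\qquad \partial_\psi y_0=a_2\cos\chi_0\ne0 .$$
There is at most one such zero, because $\alpha\notin\pi\mathbb Z$. Also, $y_0$ is positive at the start of the half-turn and negative at its end.

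Enclose the zeros belonging to $X^0$ in small, fixed, disjoint time windows. After a bounded number of resets, $y$ and its first two piecewise derivatives are close to those of $y_0$. Proceeding in time, we see that no reset occurs outside the windows. Each simple zero produces exactly one reset, whose time depends smoothly on $(Z,\delta)$ and on the earlier reset times.

Consider the window of a double zero. By symmetry, suppose that it is entered with $\sigma=1$, so that $\ddot y>0$ throughout. Continue the output across the window without a reset. Let $\mu$ be the depth of its minimum below the threshold $-\kappa\delta/2$.

The function $\mu(Z,\delta)$ is smooth. At $\zeta=0$, $\delta=0$, it vanishes exactly where $\ell=0$, and $\partial_\psi\mu\ne0$. For small $c_0$, therefore, $|\mu|\asymp\ell$, and $\mu$ has the same sign as at $\zeta=0$, $\delta=0$.

If $\mu<0$, the window contains no reset. If $\mu>0$, the Morse lemma with parameters shows that the first reset time $t_1$ is a smooth function of $(Z,\delta,\sqrt\mu)$.

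Extend the output after this reset to the whole window. Its minimum lies at some depth $\mu'$ below the new threshold $\kappa\delta/2$. When $\delta=0$ we have $\mu'=\mu$, whatever the value of $t_1$. Hence
$$\mu'=\mu+\delta\cdot\big(\text{a smooth function of }Z,\delta,\sqrt\mu\big).$$
It follows that $\mu'\asymp\ell$, $D\mu'=O(1)$ and $D^2\mu'=O(\ell^{-1/2})$.

The second reset time is a smooth function of $(Z,\delta,\sqrt\mu,\sqrt{\mu'})$. After it $y$ increases, so the window contains no third reset. At both resets $|\dot y|\asymp\ell^{1/2}$. Both square roots have first derivatives $O(\ell^{-1/2})$ and second derivatives $O(\ell^{-3/2})$. The same bounds therefore hold for all reset times.

The final state, the duration and $\int\dot q^\top C\dot q\,dt$ are smooth functions of $(Z,\delta)$ and the reset times. At $\delta=0$ they do not depend on those times, and equal $R(Z)$, $\pi$ and a smooth function $\Pi_0(Z)$. Together with (5), this gives (11) and item 1. The integrand defining $\Pi_0$ is quadratic in the modal velocities, which gives item 3.

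Finally, by (4), a reset at modal phase $\phi_i=\arg z_i$ produces the first-order changes
$$\Delta a_i=\delta w_i\sigma^+\cos\phi_i,\qquad \Delta\phi_i=-\delta w_i\sigma^+\sin\phi_i/a_i\qquad(i=1,2).$$
At a zero of $y_0$,
$$\sigma^+=-\operatorname{sign}h',\qquad e^{\mathrm i\phi_1}=-r\sin\chi+\mathrm iS,\qquad e^{\mathrm i\phi_2}=\sin\chi-\mathrm i\cos\chi .$$
The contribution to $\psi$ is $\Delta\phi_2-\rho\Delta\phi_1$. Summing over the zeros gives the components in item 2. When two zeros merge, their resets have opposite signs, so their contributions to every component of $v$ cancel in the limit. Hence $v$ is continuous. ∎

### C. Proof of Lemma 3

In this proof, constants may depend on $\eta$.

*Step 1: reduction to an arithmetic condition.* By (10), $(\bar g,\Pi)$ are analytic coordinates near $a(r^0)$. Label a point by $(U,s)$, where $\bar g=U$ and $\Pi=\kappa(\frac12+s)$. The function $\Psi=\alpha(r)/\pi-s$ vanishes exactly on the curve (9). Its derivative along rays in the $a$-plane is nonzero. Since $U'(r^0)\neq0$, we can write locally
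$$\Psi(U,s)=(s-\nu(U))\,\widetilde\Psi(U,s),\qquad \widetilde\Psi\ne0,$$
with $\nu$ and $\widetilde\Psi$ analytic. As $\nu(U(r))=\alpha(r)/\pi$, Lemma 1 shows that $\nu$ is not a rational function.

Given $p,N,m$, define $a^*$ by $U=2\pi(p/N-\beta_2)/\delta$ and $s=m/N$. Then (12a) and (12b) hold, and the middle term of (12c) equals
$$\tfrac12\big(1+(m-N\nu(U))\,\widetilde\Psi(U,m/N)\big).$$
By continuity of $\widetilde\Psi$, there are short, fixed, nondegenerate closed intervals $\mathcal I_1\ni U(r^0)$ and $\mathcal I_2$ with the following property. If $N$ is large and
$$U\in\mathcal I_1,\qquad N\nu(U)\in\mathcal I_2+\mathbb Z,\tag{16}$$
then some integer $m=N\nu(U)+O(1)$ gives $a^*\in\mathcal K'$ and (12c). It remains to count the coprime pairs with $Q/2\le N\le Q$ that satisfy (16) and (12d).

*Step 2: the lattice.* Map $(N,p)\in\mathbb Z^2$ to
$$(t_1,t_2)=\big(N/Q,\ 2\pi(p-\beta_2N)/(\delta Q)\big).$$
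Since $\delta Q=\eta Q^{-1/2}$, the image is a lattice $\Gamma$ of covolume $\Delta\asymp Q^{-1/2}\asymp\delta^{1/3}$. The relevant points lie in the convex set
$$\Omega=\{\tfrac12\le t_1\le1,\ t_2/t_1\in\mathcal I_1\}.$$
There $N\nu(U)=Q\Phi(t_1,t_2)$, where $\Phi=t_1\nu(t_2/t_1)$.

Take a reduced basis $\mathbf e_1,\mathbf e_2$ of $\Gamma$. Thus $|\mathbf e_1|\le|\mathbf e_2|$, the angle between them lies in $[\pi/3,2\pi/3]$, and $|\mathbf e_1||\mathbf e_2|\asymp\Delta$. Let $N_i$ be the $N$-coordinate of $\mathbf e_i$.

Since $|\mathbf e_1|=O(Q^{-1/4})$, we have $N_1\ne0$. Also $|N_1|\le Q|\mathbf e_1|$ and $\|N_1\beta_2\|\le\delta Q|\mathbf e_1|$. Hence (3) gives
$$cQ^{-1/3}\le|\mathbf e_1|=O(Q^{-1/4}),\qquad|\mathbf e_2|=O(Q^{-1/6}).\tag{17}$$
In particular, for a fixed integer $j\ge1$, any fixed Jordan measurable set contains $(\text{area}+o(1))/(j^2\Delta)$ points of $j\Gamma$.

*Step 3: equidistribution.* We claim that, for each fixed $j\ge1$, the vectors $(Q\Phi,N\beta_3,\dots,N\beta_n)$ indexed by $j\Gamma\cap\Omega$ become equidistributed modulo one. By Weyl's criterion, we must show that
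$$\sum_{j\Gamma\cap\Omega}\exp2\pi\mathrm i\Big(kQ\Phi+N\sum_{l\ge3}k_l\beta_l\Big)=o(1/\Delta)\tag{18}$$
for each nonzero integer vector $(k,k_3,\dots,k_n)$. Suppose instead that the modulus of the sum is at least $c/\Delta$ along a sequence $\delta\to0$.

*Case 1: $k\neq0$.* Pass to a subsequence on which $\mathbf e_1/|\mathbf e_1|\to\mathbf e$. The analytic function $\partial_{\mathbf e}^5\Phi$ is not identically zero. Otherwise $\Phi$ would be polynomial on a segment parallel to $\mathbf e$ whose line misses the origin. On that segment $t_2/t_1$ is a nonconstant Möbius function of the parameter, so $\nu$ would be rational.

Consequently, up to a Jordan measurable set of arbitrarily small area, $\Omega$ is a finite disjoint union of squares on whose closures $\partial_{\mathbf e}^5\Phi\ne0$.

We use van der Corput's estimate [15, Theorem 5.13]. If a real function satisfies $|\varphi^{(5)}|\asymp\lambda$ on an interval of length at most $Y$, where $Y\ge1$, then the sum of $e^{2\pi\mathrm i\varphi}$ over the integers of that interval is
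$$O\big(1+Y\lambda^{1/30}+Y^{7/8}\lambda^{-1/30}\big).$$
In each square, apply this on the $O(1/|\mathbf e_2|)$ lattice lines parallel to $\mathbf e_1$. We may take $Y\asymp1/|\mathbf e_1|$ and $\lambda=QY^{-5}$. By (17), $cY^{-2}\le\lambda=O(Y^{-1})$. Each line therefore contributes $o(Y)$, and each square contributes $o(1/\Delta)$. This is a contradiction.

*Case 2: $k=0$.* Put $\vartheta=j\sum k_l\beta_l$. Summing geometric progressions along the lines parallel to $\mathbf e_i$, we see that the assumed lower bound forces $\|N_i\vartheta\|=O(|\mathbf e_i|)$ for $i=1,2$.

The basis is reduced, so there is a linear form with bounded coefficients $c_1,c_2$ whose value at $\mathbf e_i$ is congruent to $N_i\vartheta$ modulo one. Thus, for all $(N,p)\in\mathbb Z^2$,
$$N\vartheta\equiv c_1N/Q+k'(p-\beta_2N)\pmod 1,\qquad k'=2\pi c_2/(\delta Q)=O(Q^{1/2}).$$
The pair $(0,1)$ shows that $k'$ is an integer. The pair $(1,0)$ then gives $\|\vartheta+k'\beta_2\|=O(1/Q)$. But (3) bounds this quantity below by $cQ^{-5/8}$. This contradiction completes the proof of (18).

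*Step 4: coprimality.* Conditions (16) and (12d) define a box of volume $c_*>0$ in the torus. Fix a large integer $j_0$. By Step 3 and inclusion–exclusion, the number of points of $\Gamma\cap\Omega$ that satisfy them, and for which $N,p$ have no common prime factor up to $j_0$, is
$$\Big(c_*\operatorname{area}(\Omega)\prod_{j\le j_0,\ j\text{ prime}}(1-j^{-2})+o(1)\Big)\Big/\Delta .$$
The product is at least $6/\pi^2$.

In the reduced basis, points of $\Omega$ have coordinates $O(1/|\mathbf e_1|)$ and $O(1/|\mathbf e_2|)$. Those with a zero coordinate number $o(1/\Delta)$. Among the others, $O(1/(j^2\Delta))$ belong to $j\Gamma$, uniformly in $j$. Primes larger than $j_0$ therefore remove at most $(O(1/j_0)+o(1))/\Delta$ points. For large $j_0$, at least $c/\Delta\asymp\delta^{-1/3}$ coprime pairs remain. ∎

### D. Proof of Lemma 4

Let $L=DR=\operatorname{diag}(I_3,\Lambda)$, which is an isometry. Put $\bar v=(0,0,\bar g(a^*),0)$ and $\ell_j=\ell(X_j)$. Sums over $j$ run over $0\le j<N$ unless indicated otherwise.

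*Step 1: the reference grid.* Modulo $2\pi$, the phases of the $X_j$ form the grid $\psi^*+2\pi\mathbb Z/N$, which is symmetric about zero. By (12c),
$$2\pi\tau/N\le\alpha-\psi^*\le4\pi\tau/N .$$
The grid has exactly $m$ points in $(-\alpha,\alpha)$. Apart from the two phases $\pm\psi^*$, all phases have $\ell_j\ge\pi/N$. Hence
$$\ell_j\ge c/N,\qquad\sum\ell_j^{-1/2}=O(N),\qquad\sum\ell_j^{-3/2}=O(N^{3/2}).\tag{19}$$
The function $f$ is odd in $\psi$. With (7) and item 3 of Lemma 2, this gives the exact identities
$$\sum f(X_j)=0,\qquad\sum J(X_j)=N+2m,\qquad\sum\Pi_0(X_j,0)=N\Pi(a^*).\tag{20}$$
Likewise, $\sum D_X\Pi_0(X_j,0)=N\,D\Pi(a^*)$.

*Step 2: sums of derivatives and the choice of $\tau$.* We show that
$$\sum Df(X_j)=O(N^{1/2}),\qquad\sum Dg(X_j)=N\,D\bar g(a^*)+O(N^{1/2}),\qquad\sum\partial_\psi f(X_j)\ge N^{1/2}.\tag{21}$$
The functions $f,g$ are continuous, and their derivatives are $O(\ell^{-1/2})$. The means of $Df$ and $Dg$ over $\psi$ are therefore $0$ and $D\bar g$.

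Divide the circle into cells of length $2\pi/N$ centered at the grid points. On a cell at distance at least $2\pi/N$ from the singularities, the central value of $Df$ or $Dg$ differs from its cell mean by $O(N^{-1}\ell_j^{-3/2})$. These errors sum to $O(N^{1/2})$.

A bounded number of cells remain. Their means are $O(N^{1/2})$, and so are their central values, except possibly at $\pm\psi^*$. All constants so far in this step are independent of $\tau$. At $\pm\psi^*$ the derivatives are $O((N/\tau)^{1/2})$. This proves the first two estimates.

For the third, differentiate (8):
$$\partial_\psi f=\sum_{h(\chi)=\psi}\frac{\cos\chi}{|h'(\chi)|}.$$
At each of $\pm\psi^*$, two roots are close to a critical point of $h$. At these roots $|h'|\asymp(\tau/N)^{1/2}$ and $\cos\chi$ is close to $\cos\chi_0>0$. The other roots contribute $O(1)$. Thus
$$\sum\partial_\psi f(X_j)\ge\big(c\,\tau^{-1/2}-O(1)\big)N^{1/2},$$
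with constants independent of $\tau$. We now fix $\tau$ small enough to obtain (21).

*Step 3: partial sums.* We show that
$$\sum_{j<s}L^{-j}\big(v(X_j)-\bar v\big)=O(1)\quad(s\le N),\qquad \sum g(X_j)=N\bar g(a^*)+O(N^{-1/2}).\tag{22}$$

The Fourier coefficients of $v(a^*,\cdot)$ are $O((1+|k|)^{-3/2})$. To see this, integrate by parts once. Neighborhoods of the singularities of radius $1/|k|$ contribute $O(|k|^{-1/2})$ to the coefficient of $\partial_\psi v$. A second integration by parts gives the same bound on their complement.

In the $X$ components, the constant Fourier term is $\bar v$. The nonzero frequencies divisible by $N$ contribute $O(N^{-1/2})$ to any of the sums in (22). All other frequencies cancel in a complete sum. This proves the second estimate.

For the first estimate, after summing geometric progressions, it remains to bound
$$\sum_k\frac{(1+|k|)^{-3/2}}{\|kp/N-\vartheta\|},\qquad\vartheta\in\{0,\beta_3,\dots,\beta_n\},\tag{23}$$
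where multiples of $N$ are omitted if $\vartheta=0$.

By (12a), $p/N-\beta_2=O(\delta)$. Take an integer $k_0\asymp\delta^{-4/9}$ with a sufficiently small implied constant. Then (3) gives
$$\|kp/N-\vartheta\|\ge c(1+|k|)^{-5/4}\qquad\text{for }|k|\le k_0,\ (k,\vartheta)\ne(0,0).$$
On any block of $\varrho\le k_0$ consecutive integers, the points $kp/N$ are thus $c\varrho^{-5/4}$-separated modulo one. So the reciprocal distances in (23) sum, over that block, to at most twice the largest of them plus $O(\varrho^{5/4}\log2\varrho)$.

For $|k|\le k_0$, use dyadic blocks. A block with $|k|\asymp\varrho$ contributes $O(\varrho^{-1/4}\log2\varrho)$ to (23), so these blocks contribute $O(1)$ in total.

For $|k|>k_0$, use blocks of length $k_0$. Every reciprocal distance is $O(N)$. This is clear for $\vartheta=0$, and otherwise follows from $N\|kp/N-\beta_l\|\ge\|N\beta_l\|$ and (12d). These blocks contribute
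$$O\big(k_0^{-3/2}(N+k_0^{5/4}\log k_0)\big)=O(N\delta^{2/3}+1)=O(1).$$
This proves (22).

*Step 4: the true iterates.* Put $Y_j=P^j(Z)-(X_j,0)$. By (12a), $(X_{j+1},0)=R(X_j,0)+\delta\bar v$. As long as $|Y_j|+\delta\le c\,\ell_j$, Lemma 2 gives
$$Y_{j+1}=LY_j+\delta\big(v(X_j)-\bar v\big)+O\big(\delta\ell_j^{-1/2}(|Y_j|+\delta)\big).\tag{24}$$
By (19) and (22),
$$|Y_s|\le|Y_0|+O(\delta)+O(\delta N)\max_{j<s}(|Y_j|+\delta).$$
Since $\delta N$ is small, induction yields
$$|Y_j|=O(|Y_0|+\delta)=O(\sqrt\eta/N)\qquad(j\le N).$$
For small $\eta$, this justifies the use of Lemma 2 at every step. It also shows that the $j$th half-turn has $J(X_j)$ resets.

Suppose now that $Y_0=O(\delta)$. Then every $Y_j$ is $O(\delta)$, and so is $H$. Sum (24) and the energy identity in (11), using (20), (22) and (12b). The increments of $\psi$, $a$ and $E$ under $F$ are, respectively,
$$O(\delta N^{-1/2}+\delta^2N),\qquad O(\delta^2N),\qquad O(\delta^3N).$$
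Hence $G=O(N^{-3/2}+\delta N^{1/2})=O(\eta/N)$.

*Step 5: the derivative.* The matrix $DP^s$ is a product of factors $L+\delta D_ZV$. By (19), the norms of the perturbations sum to $O(\delta N)$. Therefore
$$DP^s=L^s+O(\delta N)\qquad(s\le N).\tag{25}$$
This gives $DH=O(\delta N)$, and hence $H=O(\delta)$ on the whole set. Item 1 is proved.

Expand the product for $s=N$ to first order. The remainder is $O(\delta^2N^2)=O(\eta\,\delta N^{1/2})$. Evaluating the first-order terms at $(X_j,0)$ and $\delta=0$ introduces the error
$$O\Big(\delta\sum\ell_j^{-3/2}\sqrt\eta/N\Big)=O(\sqrt\eta\,\delta N^{1/2}).$$
Thus the $XX$ block of $DF$ is
$$I+\delta\sum D(w_1rf,\,-w_2f,\,g)(X_j)+O(\sqrt\eta\,\delta N^{1/2}).\tag{26}$$
Next, differentiate the sum of the energy identities (11). By (19), (25) and Step 1,
$$D_X(E\circ F-E)=-\delta^2N\big(D\Pi(a^*)+O(N^{-1/2})\big),\qquad D_\zeta(E\circ F-E)=O(\delta^2N).\tag{27}$$

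The Jacobian of $Z\mapsto(\xi,\zeta)$ varies by $O(1/N)$ on our set. Divide (25)–(27) by the scales in $\Xi$, and use (20) and (21). This gives items 2 and 3, with
$$B=\big(w_2\partial_{a_2}\bar g-w_1r^*\partial_{a_1}\bar g\big)\,N^{-1/2}\sum\partial_\psi f(X_j),\qquad \pi\gamma_*=\frac{\partial\Pi}{\partial E}\Big|_{u},$$
the derivatives of $\bar g$ and $\Pi$ being taken at $a^*$.

By (10) and (21), $B\ge c$. By (10) again, $a_1$ and $a_2$ increase together along a line of constant $u$. So do the two modal energies, and hence $\gamma_*$ is a convex combination of $\gamma_1$ and $\gamma_2$. ∎

### E. Proof of Lemma 5

*Step 1: three multipliers near one.* Let $F_{ij}$ be the blocks of $DF-I$ in the coordinates $(\xi,\zeta)$. By Lemma 4 and (12d), $F_{22}^{-1}=O(1)$, and the other three blocks are $O(\delta N)$. The contraction principle gives a real solution $\Theta=O(\delta N)$ of
$$\Theta=F_{22}^{-1}(\Theta F_{11}+\Theta F_{12}\Theta-F_{21}).$$
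The graph of $\Theta$ is invariant under $DF$. On it, $DF-I$ acts as $\Xi A$, where $A=D_\xi G+D_\zeta G\,\Theta$. By Lemma 4 and (13), $A=A_0+O(\sqrt\eta)$ and $A_{11}=O(N^{-1/2})$.

Write the characteristic polynomial of $\Xi A$ as $x^3-s_1x^2+s_2x-s_3$. Its coefficients, which are sums of principal minors, satisfy
$$s_1=O(\delta N^{1/2}),\qquad s_2=\delta^2N^{3/2}\big(B+O(\sqrt\eta)\big),\qquad s_3=-\delta^4N^{5/2}\big(\pi\gamma_*B+O(\sqrt\eta)\big).$$
After the substitution $x=\sqrt{s_2}\,x'$, the normalized polynomial is $x'^3+x'$, up to errors $O(N^{-1/4})$ in its coefficients. Hence $\Xi A$ has a nonreal pair of eigenvalues with product $s_2(1+O(N^{-1/4}))$. Its third eigenvalue is real and equals $(s_3/s_2)(1+O(N^{-1/4}))$.

Adding one to these eigenvalues, we obtain the stated $\lambda_1$ and a nonreal pair $\lambda_2,\bar\lambda_2$ near one. The modulus of $\lambda_2$ is found in Step 3.

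*Step 2: the remaining modes.* A variation $\varphi$ of $q$ shifts a reset time by $-b^\top K\varphi/\dot y$. The linearized dynamics is therefore
$$M\ddot\varphi+\delta^2C\dot\varphi+K\varphi=0,\qquad \varphi^+=\varphi,\qquad M\dot\varphi^+=M\dot\varphi-\frac{\delta}{|\dot y|}Kb\,b^\top K\varphi.\tag{28}$$
Let $T=\pi N+O(\delta N)$ be the duration of the $N$ half-turns. Let $\mathcal M$ be $(-1)^N$ times the transition matrix of (28) over $[0,T]$. It fixes the flow direction and induces $DF$ on the quotient.

The undamped flow preserves the energy norm. By Lemma 2 and (19), the sum of $\delta/|\dot y|$ over all resets is $O(\delta N)$. So the transition matrix of (28) is within $O(\delta N)$ of the undamped one throughout $[0,T]$.

Since $N\beta_1=0$ and $N\beta_2=p+O(\delta N)$, the matrix $\mathcal M$ is within $O(\delta N)$ of the map that fixes modes 1 and 2 and rotates each mode $l\ge3$ by $2\pi N\beta_l$. By (12d), for each $l\ge3$ it has a simple nonreal eigenvalue $\lambda_l=e^{2\pi\mathrm iN\beta_l}+O(\delta N)$. The corresponding solution of (28) can be normalized so that
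$$(\varphi,\dot\varphi)=(e_l,\mathrm i\omega_le_l)\,e^{\mathrm i\omega_lt}+O(\delta N).$$

To find $|\lambda_l|$ we use the Wronskian $W=\operatorname{Im}(\bar\varphi^\top M\dot\varphi)$, as in Krein's theory of Floquet multipliers [7]. The matrix $Kbb^\top K$ is real and symmetric, so jumps leave $W$ unchanged. During flows, $\dot W=-\delta^2\operatorname{Im}(\bar\varphi^\top C\dot\varphi)$. Consequently,
$$(|\lambda_l|^2-1)\big(\omega_le_l^\top Me_l+O(\delta N)\big)=-\delta^2T\big(\omega_le_l^\top Ce_l+O(\delta N)\big).$$
This is the stated formula for $l\ge3$. These $2n-4$ multipliers are distinct and bounded away from one. With the three of Step 1, they exhaust the spectrum of $DF$.

*Step 3: the resonant pair.* Each jump in (28) has determinant one, and $\operatorname{tr}(M^{-1}C)=\sum\gamma_i$. Liouville's formula gives
$$\lambda_1\prod_{l=2}^n|\lambda_l|^2=\det\mathcal M=\exp\Big(-\delta^2T\sum_{i=1}^n\gamma_i\Big).$$
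Dividing by the factors found in Steps 1 and 2 yields the formula for $|\lambda_2|^2$. ∎
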